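# Sharp limits for optimality conditions in set-valued optimization using algebraic differences

Claude

*Autonomous unpublished manuscript*

**Abstract:** The approximations used by Gadhi and Ichatouhane as generalized derivatives for the set criterion depend on the objective $F$ only through the differences $F(x)-F(\bar x)$. We determine up to which order these differences can decide local weak $l$-minimality, for cone-Lipschitz mappings with compact, possibly nonconvex, values in $\mathbb R^m$. Given $K=F(\bar x)$ and $r\ge1$, some condition on the differences separates strict minimality of order $r$ from descent of order $r$ if and only if an explicit modulus of $K$ is $o(t^r)$. Order two is impossible whenever $K$ is the efficient frontier of a strongly convex compact set and has more than one point. For the componentwise order, the possible orders are exactly $r<p(q+1)/(p+1)$ at a convex plane frontier with contact orders $p\ge q$ at its ends. They are exactly $r<2-1/p$ at the frontier of the $\ell_p$ ball, for $1<p<\infty$ and $m\ge3$.

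**Keywords:** approximations, set-valued optimization, local weak $l$-minimal solutions, optimality conditions, cancellation laws

## 1. Introduction

In set-valued optimization, the set criterion compares whole values of the objective, whereas the vector criterion compares their individual points; see Kuroiwa, Tanaka and Ha (1997) and Khan, Tammer and Zălinescu (2015). Optimality conditions for the set criterion have been obtained from special differences of sets (Jahn, 2015), from algebraic difference quotients (Ha, 2018), and from coderivatives (Bouza, Quintana, Tammer and Tuan, 2021). Gadhi and Ichatouhane (2022) adapted the approximations of Allali and Amahroq (1997) and Khanh and Tuan (2015) by applying them to the algebraic difference $F(x)-F(\bar x)$. They stated first-order conditions without convexity assumptions, and proposed second-order conditions as a subject for further work.

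We consider the problem
$$(Q):\quad \min F(x)\quad\text{subject to } x\in S,$$
where $F:X\rightrightarrows Y=\mathbb R^m$ is compact-valued and Lipschitz with respect to an ordering cone. We ask how far any condition based on $F(x)-F(\bar x)$ can go.

The necessary conditions of Gadhi and Ichatouhane do not hold as stated (Example 1), so the question already arises at first order. We call a condition on the differences a *test of order $r$* if it accepts the strict solutions of order $r$ and rejects the points with descent of order $r$. For every compact value $K=F(\bar x)$, we prove that such a test exists exactly when a geometric modulus $\mu(t)$ of $K$ is $o(t^r)$. In that case we give explicit necessary and sufficient conditions. Otherwise we construct two mappings with identical differences, hence identical approximations, such that $\bar x$ is a strict solution for one and not a solution for the other.

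Estimates of $\mu$ then give the following answers. Here $K$ is not a singleton, and the last two rows use the componentwise order.

| Value $K$ | Orders $r\ge1$ for which a test exists |
|---|---|
| Connected, with bounded trade-offs | none |
| Frontier of a strongly convex compact set | none with $r\ge2$ |
| Convex plane frontier, contact orders $p\ge q\ge1$ | exactly $r<p(q+1)/(p+1)$ |
| Frontier of the $\ell_p$ ball, $1<p<\infty$, $m\ge3$ | exactly $r<2-1/p$ |

The closest earlier results are cancellation laws. The law of Rådström (1952) and its conic versions in Durea and Florea (2023) recover a set from a Minkowski sum up to its convex hull. Proposition 2.15 of the latter paper avoids convex hulls, but the cancelled set must be small compared with the margin in the order relation. In an optimality condition, the cancelled set is fixed while the margin tends to zero. We know of no earlier sharp estimate in this situation.

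Section 2 contains the definitions. Section 3 gives the optimality conditions, and Section 4 shows that their range of validity cannot be enlarged. The critical orders are computed in Section 5, and Section 6 concludes.

## 2. Preliminaries

Let $X$ be a normed space, and let $S\subseteq X$ be a connected set containing $\bar x$ and at least one other point. Connectedness serves only to provide feasible points at every small distance from $\bar x$. Let $Y^+\subset Y=\mathbb R^m$ be a closed convex pointed cone, and fix $e\in\operatorname{int}Y^+$. A point $y$ of a set $W$ is *minimal* if $W\cap(y-Y^+)=\{y\}$. The minimal points form the *efficient frontier* of $W$. If $W$ is compact, each of its points lies above a minimal one.

The functional
$$\psi(y)=\min\{s\in\mathbb R: y\in se-Y^+\}$$
is sublinear and $Y^+$-monotone, and $\psi(y+se)=\psi(y)+s$. Moreover, $\{\psi\le0\}=-Y^+$ and $\{\psi<0\}=-\operatorname{int}Y^+$; see Gerth and Weidner (1990). We use the norm $\|y\|=\max\{\psi(y),\psi(-y)\}$. Its closed unit ball $\mathbb B$ satisfies $\mathbb B+Y^+=-e+Y^+$. When $Y^+=\mathbb R^m_+$, we take $e=(1,\dots,1)$, so that $\psi(y)=\max_i y_i$. For positive functions, $\alpha\asymp\beta$ means that $\alpha=O(\beta)$ and $\beta=O(\alpha)$ as the argument decreases to zero.

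Fix a nonempty compact set $K\subset Y$. For nonempty compact $B\subset Y$, write $B<^lK$ if $K\subseteq B+\operatorname{int}Y^+$, and put
$$\sigma(B)=\max_{k\in K}\min_{b\in B}\psi(b-k).$$
This scalarization is standard; see Hernández and Rodríguez-Marín (2007) and Bouza et al. (2021). We have
$$\sigma(B)\le s\iff K\subseteq B-se+Y^+,\qquad \sigma(B)<0\iff B<^lK.$$
Thus, if $F$ is compact-valued and $F(\bar x)=K$, the point $\bar x$ is a *local weak $l$-minimal solution* of $(Q)$ exactly when $\sigma(F(x))\ge0$ for all $x\in S$ near $\bar x$.

**Definition 1** (Gadhi and Ichatouhane, 2022) *A set $\mathcal A$ of continuous linear operators from $X$ to $Y$ is a first-order approximation of $F$ at $\bar x$ if, for every $\varepsilon>0$, the set $F(x)-F(\bar x)$ meets $\mathcal A(x-\bar x)+\varepsilon\|x-\bar x\|\mathbb B$ for all $x$ near $\bar x$. It is strong if the first set is contained in the second.*

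Taking $x=\bar x$ shows that a strong approximation can exist only if $F(\bar x)$ is a singleton. The sufficient condition of that paper is therefore confined to this case.

Its Theorem 1 assumes that $\bar x$ is a local weak $l$-minimal solution and that
$$(K-K)\cap(-\operatorname{int}Y^+)=\emptyset.\tag{1}$$
For compact $\mathcal A$, it asserts that each nonzero contingent direction $v$ of $S$ at $\bar x$ admits $\Lambda\in\mathcal A$ with $\Lambda v\notin-\operatorname{int}Y^+$.

**Example 1** Let $X=\mathbb R$, $S=[0,1]$, $\bar x=0$, $Y^+=\mathbb R^2_+$ and
$$F(x)=\operatorname{conv}\{(-x,-x),(-1,1)\}.$$
Then (1) holds. The point $0$ is a solution, because $(-1,1)\notin F(x)+\operatorname{int}Y^+$ for $x\in S$. The single operator $\Lambda x=(-x,-x)$ forms a first-order approximation, yet $\Lambda(1)\in-\operatorname{int}Y^+$. So that theorem fails; the gap is the passage from (7) to (8) in its proof. Adding the constraint mapping $G(x)=\{-x\}$, with $Z^+=\mathbb R_+$, contradicts Theorem 2 of the same paper.

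We now specify what a replacement should achieve. Let $\mathcal L(K)$ be the class of mappings $F:X\rightrightarrows Y$ with nonempty compact values such that $F(\bar x)=K$ and, for some $L>0$,
$$F(x)\subseteq F(x')+L\|x-x'\|\mathbb B+Y^+\quad\text{for all }x,x'\text{ near }\bar x.\tag{2}$$
We call $F$ *Lipschitz* if (2) holds without the term $Y^+$. For $r\ge1$ and any compact-valued $F$, put
$$\gamma_r(F)=\liminf_{x\to\bar x,\ x\in S\setminus\{\bar x\}}\frac{\sigma(F(x))}{\|x-\bar x\|^r}.$$
For $F\in\mathcal L(K)$, we say that $\bar x$ is a *strict solution of order $r$* if $\gamma_r(F)>0$. We say that $F$ has *descent of order $r$* if $\gamma_r(F)<0$. For related notions of strict solution, see Durea and Florea (2023, Definition 3.15) and Ha (2024).

**Definition 2** *Two mappings $F,G\in\mathcal L(K)$ have the same differences if $F(x)-K=G(x)-K$ for all $x\in X$. A difference condition is a property of members of $\mathcal L(K)$ that never distinguishes mappings with the same differences. It is*

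- *a test of order $r$ if it holds whenever $\gamma_r(F)>0$ and fails whenever $\gamma_r(F)<0$;*
- *an exact test if it holds precisely when $\bar x$ is a local weak $l$-minimal solution.*

A difference condition may use $K$, $S$ and $Y^+$ freely. Every condition on the approximations of Definition 1 is a difference condition. So is every condition on higher-order expansions of $F(x)-F(\bar x)$.

The two requirements on a test of order $r$ are modest. For smooth real functions on $\mathbb R^n$, the classical second-order necessary condition and the classical second-order sufficient condition each meet both of them with $r=2$.

**Definition 3** *For $t\ge0$, let $T_0(t)=K+t\mathbb B$ and $T(t)=T_0(t)+Y^+=K-te+Y^+$. The modulus of $K$ is*
$$\mu(t)=\sup_{\bar y\in K}\ \inf_{k,a\in K}\ \max\{\psi(k+c-a-\bar y):\ c\in K,\ k+c-a\in T(t)\}.\tag{3}$$
*The modulus $\mu_0(t)$ is defined in the same way with $T_0(t)$ in place of $T(t)$.*

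The choice $c=a$ is always admissible. Taking $\bar y$ minimal shows that $0\le\mu_0\le\mu$, and both functions are nondecreasing. Geometrically, (3) measures how far every translate of $K$ that meets $K$ must reach out of the cone $\bar y-Y^+$ within $T(t)$.

## 3. Necessary and sufficient optimality conditions

For $F\in\mathcal L(K)$, define
$$\widehat F(x)=\bigcap_{k\in K}\big(F(x)-K+k\big).$$
This is a closing in the sense of mathematical morphology (Matheron, 1975). It is compact, contains $F(x)$, and is determined by $K$ and $F(x)-K$. The next theorem bounds the error made in replacing $F$ by $\widehat F$.

**Theorem 1** *Let $F\in\mathcal L(K)$ satisfy (2). For all $x$ near $\bar x$,*
$$0\le\sigma(F(x))-\sigma(\widehat F(x))\le\mu(2L\|x-\bar x\|).\tag{4}$$
*If $\mu(t)=o(t^r)$, then $\gamma_r(\widehat F)=\gamma_r(F)$. In this case:*

- *if $\bar x$ is a local weak $l$-minimal solution, then $\gamma_r(\widehat F)\ge0$;*
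- *$\bar x$ is a strict solution of order $r$ if and only if $\gamma_r(\widehat F)>0$.*

**Proof** Put $t=L\|x-\bar x\|$ and $s=\sigma(\widehat F(x))$. By (2) and the inclusion $F(x)\subseteq\widehat F(x)$,
$$F(x)\subseteq T(t),\qquad s\le\sigma(F(x))\le t.$$

Fix $\bar y,k,a\in K$. There is $\hat b\in\widehat F(x)$ with $k-\hat b\in-se+Y^+$. Since $\hat b-a\in F(x)-K$, we can write $\hat b-a=b-c$ with $b\in F(x)$ and $c\in K$. Then
$$y:=k+c-a=b+(k-\hat b)\in b-se+Y^+\subseteq T(2t).$$
By monotonicity, $\psi(b-\bar y)\le s+\psi(y-\bar y)$. Hence $\min_{b\in F(x)}\psi(b-\bar y)$ is at most $s$ plus the maximum in (3), evaluated at $2t$.

Taking the infimum over $k,a$ and the supremum over $\bar y$ gives (4). The other assertions follow on dividing by $\|x-\bar x\|^r$. ■

**Remark 1** Since $\widehat F(x)-K\subseteq F(x)-K$, Rådström's law gives $\widehat F(x)\subseteq\operatorname{conv}F(x)$. The error in (4) therefore vanishes if $F(x)+Y^+$ is convex. The obstructions below come from nonconvex values at points $x\ne\bar x$. They occur even when $K+Y^+$ is convex.

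## 4. Limits of optimality conditions

The following construction turns a lower bound for $\mu$ into two mappings that no difference condition can distinguish.

**Proposition 1** *Suppose that $0<\delta_n\le t_n$, $t_{n+1}\le t_n/2$ and $\mu(t_n)>2\delta_n$ for all $n$. Then there are $F_+,F_-\in\mathcal L(K)$ with the same differences such that:*

*(a) $\sigma(F_-(x))\le-\delta_n$ whenever $\|x-\bar x\|=t_n$;*

*(b) whenever $t=\|x-\bar x\|>0$, there is $n$ with $\sigma(F_+(x))\ge\min\{t,\ \delta_n+|t-t_n|\}$.*

*If $\mu_0(t_n)>2\delta_n$ for all $n$, both mappings can be chosen Lipschitz.*

**Proof** We construct the values at the radii $t_n$ and then interpolate.

*Step 1: the values at $t_n$.* Choose $\bar y_n\in K$ for which the infimum in (3), at $t_n$, exceeds $2\delta_n$. By monotonicity of $\psi$, we may take $\bar y_n$ minimal in $K$. Consider the compact set
$$E_n=\{y\in(K+K-K)\cap T(t_n):\ \psi(y-\bar y_n)\ge2\delta_n\}.$$
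For all $k,a\in K$ there is $c\in K$ with $k+c-a\in E_n$. This says that $K-K\subseteq E_n-K$. Hence the sets
$$B_n^+=E_n-\delta_ne,\qquad B_n^-=(E_n\cup K)-\delta_ne$$
satisfy
$$B_n^+-K=B_n^--K,\qquad B_n^\pm\subseteq T(2t_n).\tag{5}$$

*Step 2: interpolation.* For $t>0$, let $s=s(t)=\min_n|t-t_n|$, and let $I_n=\{t>0:|t-t_n|=s(t)\}$. For $t\in I_n$, put
$$\Phi_n^\pm(t)=12se+\big[B_n^\pm\cup(K+te+12s\mathbb B)\big].$$
Define $F_\pm(\bar x)=K$. For $t=\|x-\bar x\|>0$, define $F_\pm(x)=\Phi_n^\pm(t)$, where $n$ is the least index with $t\in I_n$. These mappings are compact-valued, and by (5) they have the same differences.

Each $\Phi_n^\pm$ is $25$-Lipschitz on $I_n$ for the Hausdorff distance. At the common endpoint $t=(t_n+t_{n+1})/2$ of $I_n$ and $I_{n+1}$, we have $12s\ge3t_n\ge t+2t_n$. Therefore
$$T_0(2t_n)\subseteq K+te+12s\mathbb B,$$
and (5) gives $\Phi_n^\pm(t)+Y^+=\Phi_{n+1}^\pm(t)+Y^+$.

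For every $t\in I_n$ we also have $s\le t$ and $t_n\le2t$, so that
$$K+(t+12s)e\subseteq\Phi_n^\pm(t)\subseteq T(25t).$$
It follows that $F_\pm$ satisfy (2) on $X$ with $L=25$.

*Step 3: the inequalities.* The set $\Phi_n^-(t_n)$ contains $K-\delta_ne$, which proves (a).

For $b\in B_n^++12se$, we have $\psi(b-\bar y_n)\ge\delta_n+12s$. Every other point $b$ of $\Phi_n^+(t)$ lies in $K+te+Y^+$. Since $\bar y_n$ is minimal, such a point satisfies $\psi(b-\bar y_n)\ge t$. This proves (b).

Under the assumption on $\mu_0$, use $T_0$ in place of $T$ in Step 1. Step 2 then holds without adding $Y^+$, so $F_\pm$ are Lipschitz. ■

We can now state the main result. If the conditions of Theorem 1 are unavailable at order $r$, no other difference condition works at that order.

**Theorem 2** *Let $K\subset Y$ be nonempty and compact, and let $r\ge1$.*

*(a) A test of order $r$ exists if and only if $\mu(t)=o(t^r)$ as $t\downarrow0$.*

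*(b) If $\mu(t)\ne o(t^r)$, there are $F_\pm\in\mathcal L(K)$ with the same differences such that $\gamma_r(F_-)<0<\gamma_r(F_+)$. They can be chosen Lipschitz if $\mu_0(t)\neq o(t^r)$.*

*(c) An exact test exists if and only if $\mu(t)=0$ for some $t>0$.*

**Proof** For (b), choose $\varepsilon\in(0,1]$ and $t_n\in(0,1]$ with $t_{n+1}\le t_n/2$ and $\mu(t_n)>2\varepsilon t_n^r$. In the Lipschitz case, make this choice for $\mu_0$. Apply Proposition 1 with $\delta_n=\varepsilon t_n^r$.

For large $n$, the set $S$ contains a point at distance $t_n$ from $\bar x$. Hence $\gamma_r(F_-)\le-\varepsilon$. If $0<t\le1$, then for each $n$ either $t_n\ge t/2$ or $|t-t_n|\ge t/2$. Hence $\gamma_r(F_+)\ge2^{-r}\varepsilon$.

Assertion (a) follows from (b) and Theorem 1.

For (c), suppose first that $\mu$ vanishes at some $t>0$. By (4), the condition "$\sigma(\widehat F(x))\ge0$ for all $x\in S$ near $\bar x$" is an exact test. Otherwise, apply Proposition 1 with $t_n=2^{-n}$ and sufficiently small $\delta_n>0$. Then $\bar x$ is a local weak $l$-minimal solution for $F_+$ and not for $F_-$. ■

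For a segment, such a pair can be written down directly.

**Example 2** Let $X=S=\mathbb R$, $\bar x=0$, $Y^+=\mathbb R^2_+$ and $K=\{(s,-s):|s|\le1\}$. With $\tau=\min\{|x|,1/2\}$, put
$$F_-(x)=K-\tau e,\qquad F_+(x)=\{(s,-s):2\tau\le|s|\le1\}-\tau e.$$
Both differences equal $\{(s,-s):|s|\le2\}-\tau e$. However, $\sigma(F_-(x))=-\tau$ and $\sigma(F_+(x))\ge\tau$.

## 5. Critical orders

All values $K$ in this section satisfy (1). The lower bounds are proved for $\mu_0$, so every nonexistence statement is witnessed by Lipschitz mappings.

**Proposition 2** *Let $K$ be connected and not a singleton. Suppose that there are $r\ge1$, $\kappa\in(0,1]$ and $\bar y\in K$ such that*
$$\psi(c-a)\ge\kappa\|c-a\|^r,\qquad\psi(k-\bar y)\ge\kappa\|k-\bar y\|\qquad\text{for all }a,c,k\in K.$$
*Then $\mu_0(t)\ge\kappa^2t^r/2$ for small $t$, and there is no test of order $r$ or higher.*

**Proof** Let $0<t\le\frac12\operatorname{diam}K$ and $k,a\in K$. If $\|k-\bar y\|\ge\kappa t^r/2$, take $c=a$. Otherwise, connectedness gives $c\in K$ with $\|c-a\|=t$. Then $k+c-a\in T_0(t)$ and
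$$\psi(k+c-a-\bar y)\ge\psi(c-a)-\|k-\bar y\|\ge\kappa t^r/2.$$
This proves the bound, and Theorem 2 applies. ■

We say that $K$ has *bounded trade-offs* if $\psi(c-a)\ge\kappa\|c-a\|$ on $K\times K$ for some $\kappa>0$. By Proposition 2, a connected value with this property admits no test of any order unless it is a singleton.

A compact convex set $W$ is *strongly convex* if there is $\alpha>0$ such that $\frac12(a+c)+\alpha\|c-a\|^2\mathbb B\subseteq W$ for all $a,c\in W$. The next theorem holds for every ordering cone allowed in Section 2.

**Theorem 3** *Let $K$ be the efficient frontier of a strongly convex compact set $W$, and suppose that $K$ is not a singleton. Then there is no test of any order $r\ge2$.*

**Proof** Consider the linear functionals $\lambda$ that are nonnegative on $Y^+$ and satisfy $\lambda(e)=1$. They form a compact convex set. Each has a unique minimizer on $W$, which depends continuously on $\lambda$. By separation, these minimizers are exactly the points of $K$. Thus $K$ is compact and connected.

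For $a,c\in K$, the point $\frac12(a+c)-\alpha\|c-a\|^2e$ belongs to $W$. Since $a$ is minimal, $\psi(c-a)\ge2\alpha\|c-a\|^2$.

Finally, choose $\lambda$ positive on $Y^+\setminus\{0\}$, and let $\bar y$ be its minimizer. The function $\psi$ is positive on the compact set $\{y:\|y\|=1,\ \lambda(y)\ge0\}$. Hence $\psi(k-\bar y)\ge\kappa\|k-\bar y\|$ on $K$ for some $\kappa>0$. Proposition 2 applies with $r=2$. ■

We turn to two objectives, with $Y^+=\mathbb R^2_+$. After a translation and a positive rescaling of the coordinates, the efficient frontier of a compact convex set is either a point or a graph
$$K=\{(u,f(u)):0\le u\le1\},\tag{6}$$
where $f$ is a convex decreasing bijection of $[0,1]$. The two ends of $K$ are described by
$$g(u)=1-f(u),\qquad h(u)=1-f^{-1}(u).$$
These functions are concave and increasing, and $g(u),h(u)\ge u$. We say that the ends have *contact orders* $p$ and $q$ if $g(u)\asymp u^{1/p}$ and $h(u)\asymp u^{1/q}$.

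**Theorem 4** *Let $Y^+=\mathbb R^2_+$, and let $K$ be given by (6).*

*(a) A test of order one exists if and only if $g(u)/u\to\infty$ or $h(u)/u\to\infty$ as $u\downarrow0$.*

*(b) Suppose that the ends have contact orders $p\ge q\ge1$, and put*
$$\rho=\frac{p(q+1)}{p+1}.$$
*A test of order $r\ge1$ exists if and only if $r<\rho$. If $p>1$, then $\mu(t)\asymp\mu_0(t)\asymp t^\rho$.*

**Proof** If both quotients in (a) are bounded by $A$, all chord slopes of $f$ lie in $[-A,-1/A]$. Then $K$ has bounded trade-offs, and no test exists. This also settles the case $p=q=1$.

The quotients are monotone, so by symmetry we may assume from now on that $g(u)/u\to\infty$. Extend $f$ and $f^{-1}$ by zero on $[1,\infty)$. Both remain convex.

*Step 1: translates of the ends.* Let $k,c\in K$ and $0<u\le c_1$. We claim that
$$k+c-(0,1)\in T(t)\ \Longrightarrow\ g(u)\le t+f(k_1)-f(k_1+u+t).\tag{7}$$
Indeed, the inclusion gives
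$$f(k_1+t+c_1)-f(c_1)\le f(k_1)-1+t.$$
By convexity, the left side is nondecreasing in $c_1$, so $c_1$ may be replaced by $u$. This is (7). Symmetrically, for $0<v\le c_2$,
$$k+c-(1,0)\in T(t)\ \Longrightarrow\ h(v)\le t+f^{-1}(k_2)-f^{-1}(k_2+v+t).\tag{8}$$

*Step 2: the upper bound.* The slope of $f$ tends to $-\infty$ at $0$. We can therefore fix $\eta\in(0,1/3)$ such that $f^{-1}$ is $\frac12$-Lipschitz on $[f(2\eta),\infty)$. Suppose that $0<\delta\le t\le\eta$ and $\delta<\mu(t)$. We prove that
$$g(\delta)\le(1+2/\eta)\,t\qquad\text{or}\qquad\delta g(\delta)\le2t\,h^{-1}(3t).\tag{9}$$

Choose $\bar y$ for which the infimum in (3) exceeds $\delta$. Taking $k=\bar y$ and $a=(0,1)$ gives an admissible $c$ with $c_1>\delta$. By (7),
$$g(\delta)\le t+f(\bar y_1)-f(\bar y_1+\delta+t).\tag{10}$$

- Suppose that $\bar y_1\ge\eta$. Since $f$ is $(1/\eta)$-Lipschitz on $[\eta,\infty)$, (10) gives the first alternative.

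- Suppose that $\bar y_1<\eta$. Put $V=f(\bar y_1)-f(\bar y_1+\delta)$ and $v=V+\delta$. Convexity and (10) give $g(\delta)\le t+V(\delta+t)/\delta$, whence $\delta g(\delta)\le2tv$.

  Now take $k=(\bar y_1+\delta,f(\bar y_1+\delta))$ and $a=(1,0)$ in (3). We have
  $$k+c-a-\bar y=(\delta+c_1-1,\ c_2-V).$$
  The first coordinate is at most $\delta$, so some admissible $c$ has $c_2>v$. By (8),
  $$h(v)\le t+\tfrac12(v+t)\le\tfrac32t+\tfrac12h(v).$$
  Thus $v\le h^{-1}(3t)$, which gives the second alternative.

Suppose that $\mu(t)>\varepsilon t$ for some $\varepsilon\in(0,1]$ and arbitrarily small $t$. Since $h^{-1}(3t)\le3t$, (9) gives $g(\varepsilon t)=O(t)$ along these values of $t$. This contradicts $g(u)/u\to\infty$. Hence $\mu(t)=o(t)$, and (a) is proved.

In (b), with $p>1$, (9) gives $\delta=O(t^p)$ or $\delta^{1+1/p}=O(t^{1+q})$. Since $\rho\le p$, we get $\min\{\mu(t),t\}=O(t^\rho)$. Since $\rho>1$, it follows that $\mu(t)=O(t^\rho)$.

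*Step 3: the lower bound.* For small $t$, put
$$\beta=\frac{p(p-q)}{p^2-1}\in[0,1),\qquad\xi=\tfrac12t^\beta,\qquad M=t^{-(p-q)/(p+1)}\ge1.$$
Then
$$t=o(\xi),\qquad M\asymp\xi^{1/p-1},\qquad t^{\rho/p}=Mt,\qquad Mt^\rho=t^q.\tag{11}$$

By concavity, for $\lambda>1$ and $0<u\le1/\lambda$, the right derivative of $g$ satisfies
$$\frac{g(\lambda u)-g(u)}{(\lambda-1)u}\le g'(u)\le\frac{g(u)}u.$$
Fix $\lambda$ large. Together with $g'(3/4)>0$, this shows that $g'(u)$ is comparable to $u^{1/p-1}$ on $(0,3/4]$. Hence there is $A\ge1$, independent of $t$, such that all chord slopes of $-f$ on $J=[\xi/2,3\xi/2]$ lie in $[M/A,AM]$.

Let $\bar y=(\xi,f(\xi))$ and $\delta=\varepsilon t^\rho$. By (11), we can fix $\varepsilon>0$ so that, for all small $t$,
$$2A\delta\le t,\qquad g(2A\delta)\le Mt/A,\qquad 2AM\delta\le h(2AM\delta)\le t.\tag{12}$$

Given $k,a\in K$, we need $c\in K$ such that $y=k+c-a$ lies in $T_0(t)$ and $\psi(y-\bar y)\ge\delta$. If $\psi(k-\bar y)\ge\delta$, take $c=a$. Otherwise $k_1<\xi+\delta$ and $k_2<\bar y_2+\delta$, and the slope bounds give
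$$k_1\ge\xi-A\delta,\qquad k_2\ge\bar y_2-AM\delta,\qquad[k_1,k_1+t]\subseteq J.$$

- Suppose that $a_1\le1/2$. Choose $c\in K$ with $c_1=a_1+2A\delta$. Then $y_1\ge\bar y_1+\delta$. By convexity and (12),
  $$0\le k_2-y_2\le g(2A\delta)\le Mt/A\le f(k_1)-f(k_1+t).$$
  Thus $y_2=f(u)$ for some $u\in[k_1,k_1+t]$. Since $y_1$ lies in the same interval, $y\in T_0(t)$.

- Suppose that $a_1>1/2$, so that $a_2\le1/2$. Choose $c\in K$ with $c_2=a_2+2AM\delta$. Then $y_2\ge\bar y_2+\delta$. By convexity and (12), $\|y-k\|\le h(2AM\delta)\le t$.

Hence $\mu_0(t)\ge\varepsilon t^\rho$. Theorem 2 completes the proof. ■

For the $\ell_p$ disc, Theorem 4 gives the critical order $p$, which can be arbitrarily large. With a third objective, the critical order falls below two for every $p$.

**Theorem 5** *Let $m\ge3$, $Y^+=\mathbb R^m_+$ and $1<p<\infty$. Let $K$ be the efficient frontier of the unit ball of $\ell_p^m$. Then*
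$$\mu(t)\asymp\mu_0(t)\asymp t^{2-1/p}.$$
*A test of order $r\ge1$ exists if and only if $r<2-1/p$.*

**Proof** Let $e_1,\dots,e_m$ be the standard basis. Write $s_+=\max\{s,0\}$ and
$$N(w)=\sum_i(w_i)_+^p,\qquad P=-K=\{w\in\mathbb R^m_+:N(w)=1\}.$$
We change all signs in (3). The points $\bar w,k,a,c$ now range over $P$, and the quantity to be maximized is $\max_i(\bar w_i-w_i)$, where $w=k+c-a$.

For $\mu_0$, admissibility means $w\in P+t\mathbb B$. For $\mu$, it means $w\in P+te-\mathbb R^m_+$, which implies $N(w)\le1+O(t)$. Throughout, $t$ is small, and all constants depend only on $m$ and $p$.

*Step 1: the upper bound.* Let $0<\delta\le t$ with $\delta<\mu(t)$, and choose $\bar w$ for which the infimum exceeds $\delta$. Order the coordinates so that $\xi:=\bar w_1\le\dots\le\bar w_m$. Then $\xi^p\le1/m\le\bar w_m^p$.

Define $u>0$ by requiring $k=\bar w+ue_1-\delta e_m\in P$. Thus
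$$(\xi+u)^p-\xi^p=\bar w_m^p-(\bar w_m-\delta)^p\asymp\delta.\tag{13}$$
In particular, $k_1^p\le1/2$. Also $k_j\ge\xi/2$ for $j\ge2$.

Take $a=e_1$. There is an admissible $w=k+c-e_1$ with $w_i<\bar w_i-\delta$ for some $i$. This index must be $1$, so $\tau:=1-c_1>u$. Put
$$\Sigma=\sum_{j\ge2}\big[(k_j+c_j)^p-k_j^p\big].$$
Then
$$\Sigma\ge\sum_{j\ge2}c_j^p=1-(1-\tau)^p\ge\tau>u.\tag{14}$$
Since $(k_1-s)_+\le k_1(1-s)$ for $0\le s\le1$,
$$k_1^p-(k_1-\tau)_+^p=\int_0^\tau p(k_1-s)_+^{p-1}\,ds\le k_1^{p-1}\big(1-(1-\tau)^p\big)\le k_1^{p-1}\Sigma.$$
Consequently $(1-k_1^{p-1})\Sigma\le N(w)-1$, and so $\Sigma=O(t)$.

By (14), $u=O(t)$, and $c_j\ge(u/m)^{1/p}$ for some $j\ge2$. Since $\Sigma\ge pk_j^{p-1}c_j$, we also have $\xi^{p-1}u^{1/p}=O(t)$. Now (13) yields
$$\delta=O(\xi^{p-1}u+u^p)=O(t\,u^{1-1/p}+t^p)=O(t^{2-1/p}),$$
because $p\ge2-1/p$. As $2-1/p>1$, this proves $\mu(t)=O(t^{2-1/p})$.

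*Step 2: the lower bound.* Put $\xi=t^{1/p}$ and $\delta=\xi^{p-1}t=t^{2-1/p}$. Since $m\ge3$, there is $\bar w\in P$ with
$$\bar w_1=\bar w_2=\xi,\qquad\bar w_3=\dots=\bar w_m\ge\xi.$$

Let $k,a\in P$. If $k_i\le\bar w_i-\delta$ for some $i$, take $c=a$. Otherwise $k_i^p\ge\bar w_i^p-p\delta$ for every $i$. Using $N(k)=N(\bar w)$, we obtain
$$p\bar w_i^{p-1}(k_i-\bar w_i)\le k_i^p-\bar w_i^p\le(m-1)p\delta.$$
Hence $k_i\le\bar w_i+(m-1)t$ for every $i$.

Choose $i$ with $a_i\ge m^{-1/p}$, and choose $j\in\{1,2\}\setminus\{i\}$. Define $s\ge0$ by requiring
$$c=a-mt\,e_i+s\,e_j\in P.$$
Then $s^p\le(a_j+s)^p-a_j^p\le pmt$. The point $w=k+c-a$ satisfies
$$w_i\le\bar w_i-t\le\bar w_i-\delta.$$
It has nonnegative coordinates because $t=o(\xi)$. Moreover,
$$|N(w)-1|\le pmt+(k_j+s)^p=O(t).$$
Thus $w$ is within $At$ of $w/N(w)^{1/p}\in P$, for a constant $A$. We have shown that $\mu_0(At)\ge t^{2-1/p}$. Theorem 2 completes the proof. ■

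**Example 3** Use the componentwise order. The critical order is

- $4/3$ for the parabolic arc $f(u)=1-\sqrt u$, where $p=2$ and $q=1$;
- $2$ for the frontier of the Euclidean disc;
- $3/2$ for the frontier of the Euclidean ball in any dimension $m\ge3$.

In all three cases, Theorem 1 gives first-order necessary and sufficient conditions, and no second-order test exists. At the frontier of the $\ell_3$ ball, a second-order test exists when $m=2$ and does not exist when $m\ge3$.

## 6. Conclusion

For cone-Lipschitz mappings with compact values in $\mathbb R^m$, one modulus of $F(\bar x)$ determines the orders at which the differences $F(x)-F(\bar x)$ decide optimality. When the modulus is $o(t^r)$, the closing $\widehat F$ gives necessary and sufficient conditions of order $r$. Otherwise a strict solution and a point of descent can have identical differences. In particular, a second-order test built on approximations of $F(x)-F(\bar x)$ requires further assumptions, such as convexity of the neighbouring values or suitable geometry of $F(\bar x)$.

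These lower bounds do not apply to tools that use more information about $F$, such as coderivatives. The critical order of a general convex frontier with three or more objectives remains to be computed.
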